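# A DOMINATION PRINCIPLE FOR LINEAR FINITE ELEMENTS AND THE COMMUTATIVE DIAGRAM OF NEUMANN BOUNDARY OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let the Poisson equation be discretized by linear finite elements on a quasi-uniform triangulation of a Lipschitz polyhedron $\Omega\subset\mathbb R^n$. Each boundary face of the mesh carries a homogeneous Dirichlet, Neumann or Robin condition, and the faces which are not on the boundary of the convex hull of $\Omega$ are of Dirichlet type. We prove that the energy error for any source bounded by $1$ is at most $C$ times the error for the constant source $1$. The constant depends only on $n$ and on the regularity of the mesh. It does not depend on the domain, on the partition of the boundary or on the Robin coefficient. This follows from a domination principle: a pointwise inequality $|u|\le w$ between two solutions passes to their finite element errors, up to a constant and to first order terms in the sources.

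We apply the principle to Tarzia's commutative diagram of continuous and discrete Neumann boundary optimal control problems, for convex polyhedra, bounded data and heat transfer coefficients $\alpha\ge1$. Each of the four problems has a torsional rigidity. Along each arrow, the difference of the two rigidities bounds the difference of the optimal costs and the squared distances between the optimal controls, states and adjoint states, uniformly in $h$ and $\alpha$. No regularity of the solutions is assumed. On the three arrows which involve a continuous problem, the bound for the optimal states is attained up to a constant.

## I. Introduction

This work measures the arrows of the commutative diagram of [16] without using the regularity of the optimal states.

Let the boundary $\Gamma$ of a polyhedron $\Omega\subset\mathbb R^n$, $n\ge2$, be divided into two portions $\Gamma_1,\Gamma_2$. Put $H=L^2(\Omega)$, $Q=L^2(\Gamma_2)$, $V=H^1(\Omega)$ and $V_0=\{v\in V: v=0\text{ on }\Gamma_1\}$. Let $V_h$ be the space of continuous piecewise affine functions on a triangulation $\tau_h$, and let $V_{0h}=V_h\cap V_0$. For $\alpha>0$ we write

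$$a(u,v)=\int_\Omega\nabla u\cdot\nabla v,\qquad a_\alpha(u,v)=a(u,v)+\alpha\int_{\Gamma_1}uv,\qquad \|v\|_\alpha^2=a_\alpha(v,v).$$

Fix $g,z_d\in H$, $b\in\mathbb R$ and $M>0$. If $X$ is one of the spaces $V,V_0,V_h,V_{0h}$, a heat flux $q\in Q$ determines a state $u\in b+X$ and an adjoint state $p\in X$ through

$$a_\alpha(u-b,v)=(g,v)_H-(q,v)_Q,\qquad a_\alpha(p,v)=(u-z_d,v)_H,\qquad\forall v\in X. \tag{1}$$

The cost functional

$$J_X(q)=\tfrac12\|u-z_d\|_H^2+\tfrac M2\|q\|_Q^2 \tag{2}$$

has a unique minimizer $q_X$, with states $u_X,p_X$ and cost $J_X^*$. It is characterized by $Mq_X=p_X$ on $\Gamma_2$. The four spaces give, in this order, the problems $(P_\alpha),(P),(P_{h\alpha}),(P_h)$.

Gariboldi and Tarzia [8] proved that $(P_\alpha)$ converges to $(P)$. Tarzia [16] established the other three convergences, and obtained errors $O(h^{r-1})$ when $M$ is large and both optimal states belong to $H^r(\Omega)$. A double limit for distributed controls is studied in [17], and explicit examples in [2]. Regularity theory [10,15] and asymptotic expansions in $\alpha$ [5,9] give rates for a fixed, sufficiently regular geometry, with constants that depend on that geometry.

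We replace regularity by comparison with one function. The *torsion function* $w_X\in X$ and the *rigidity* $R_X$ are defined by

$$a_\alpha(w_X,v)=\int_\Omega v\quad\forall v\in X,\qquad R_X=\int_\Omega w_X .$$

By orthogonality,

$$R_X-R_Y=\|w_X-w_Y\|_\alpha^2\qquad\text{if }Y\subset X. \tag{3}$$

We denote the four rigidities by $R_\alpha,R,R_{h\alpha},R_h$. Our two main results are the following.

*(A) Let the mesh be quasi-uniform. Let the coefficient of the boundary condition be constant on each boundary face, with the Dirichlet condition on the faces which are not on the boundary of the convex hull of $\Omega$. Let $E$ denote the Galerkin error in the energy norm. If $u,w$ are solutions with sources $f,f_0\in H$, then*

$$|u|\le w\quad\Longrightarrow\quad E(u)\le C\big(E(w)+h\|f\|_H+h\|f_0\|_H\big).$$

*If $w$ is the torsion function, then $E(u)\le C\|f\|_\infty E(w)$ for every bounded $f$. The constants depend only on $n$ and on the regularity of the mesh (Theorem 5 and Corollary 6).*

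*(B) Let $\Omega$ be convex, the mesh quasi-uniform, $\Gamma_1$ a union of mesh faces, $\alpha\ge1$ and $N=\|g\|_\infty+\|z_d-b\|_\infty<\infty$. For each arrow of*

$$\begin{array}{ccc}(P_{h\alpha}),\ R_{h\alpha}&\xrightarrow{\ \alpha\to\infty\ }&(P_h),\ R_h\\[2pt] \big\downarrow{\scriptstyle h\to0}&&\big\downarrow{\scriptstyle h\to0}\\[2pt] (P_\alpha),\ R_\alpha&\xrightarrow{\ \alpha\to\infty\ }&(P),\ R\end{array}$$

*the corresponding spaces $Y\subset X$ satisfy*

$$\|q_X-q_Y\|_Q^2+\|u_X-u_Y\|_\alpha^2+\|p_X-p_Y\|_\alpha^2+|J_X^*-J_Y^*|\le CN^2(R_X-R_Y). \tag{4}$$

*The constant depends only on $\Omega$, $M$, the regularity of the mesh and a lower bound for $\operatorname{meas}(\Gamma_1)$ (Theorems 10, 11 and 13).*

Result (A) covers the Dirichlet problem on every Lipschitz polyhedron. On a convex polyhedron it covers every distribution of boundary conditions among the mesh faces. The geometry may vary at the scale of the mesh. Neither result supplies a rate by itself: they show that one scalar problem decides the rate for all bounded data.

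The closest earlier results that we know compare two continuous problems. The torsion function governs the convergence of Dirichlet problems in varying domains [6], and Bucur [4] bounded the change of the eigenvalues between nested domains by the change of the rigidity. These results use the maximum principle, which gives no comparison between a solution and its Galerkin approximation. On a given mesh, the worst error over all sources can be bounded numerically through a matrix eigenvalue problem [13]. To our knowledge, it was not known that a single source controls all bounded sources with a constant independent of the geometry.

The proof studies the quotient $u/w$. This substitution is classical: it is used in [6], and products with a weight underlie Kantorovich's method and [11]. We combine it with the Bakry–Émery form of Bochner's identity [1] and with Verfürth's bubble functions [18]. The new step is to build from $w$ a smooth weight whose failure of log-concavity is bounded by the finite element error of $w$.

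The paper is organized as follows. Section II gives two estimates for quotients, and Section III constructs the weight. Section IV proves (A), in a form which also admits graded meshes. Sections V and VI prove (B) for the arrows $h\to0$ and $\alpha\to\infty$ respectively.

## II. Two Estimates for the Quotient of Two Solutions

In Sections II–IV, $\Omega$ is a bounded Lipschitz polyhedral domain, $\widehat\Omega$ is its convex hull and $\tau_h$ is a conforming triangulation by simplices. A *face* is an $(n-1)$-dimensional face of a simplex. We assume:

**(H1)** There are $\sigma>0$ and a function $h:\mathbb R^n\to(0,\infty)$, with Lipschitz constant at most $1/4$, with the following property. Whenever $x\in T\in\tau_h$, the simplex $T$ has diameter at most $h(x)$ and contains a ball of radius $\sigma h(x)$.

**(H2)** The coefficient $\beta:\Gamma\to[0,\infty]$ is constant on each boundary face and is not identically zero. It equals $\infty$ on each boundary face which is not contained in $\partial\widehat\Omega$.

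Quasi-uniform meshes correspond to constant $h$. In these three sections, $C$ and $c$ denote positive constants which depend only on $n$ and $\sigma$. We write $\|\cdot\|$ for the norm of $H$, and $\|\cdot\|_A$ for the $L^2$ norm on a set $A$. Define

$$V_\beta=\{v\in V:v=0\text{ where }\beta=\infty\},\qquad a_\beta(u,v)=a(u,v)+\int_\Gamma\beta uv,$$

$$\|v\|_\beta^2=a_\beta(v,v),\qquad E(v)=\min_{v_h\in V_h\cap V_\beta}\|v-v_h\|_\beta .$$

Integrals containing $\beta$ are taken over $\{\beta<\infty\}$. We say that $u\in V_\beta$ *has source* $f\in H$ if $a_\beta(u,v)=(f,v)_H$ for all $v\in V_\beta$. The torsion function, which has source $1$, is smooth and positive in $\Omega$.

**Lemma 1** *Let $w\in V_\beta$ have source $f_0$ and a positive lower bound on each compact subset of $\Omega$. Then*

$$\mathcal M=\{\xi\in L^\infty(\Omega)\cap H^1_{loc}(\Omega):w\nabla\xi\in L^2(\Omega)\}$$

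*is an algebra. It consists of the bounded quotients $v/w$ with $v\in V_\beta$, and*

$$a_\beta(w\xi,w\xi')=\int_\Omega w^2\nabla\xi\cdot\nabla\xi'+\int_\Omega f_0w\xi\xi',\qquad\forall\xi,\xi'\in\mathcal M. \tag{5}$$

**Proof.** The first assertions follow from $\nabla(w\xi)=\xi\nabla w+w\nabla\xi$ and $|w\xi|\le\|\xi\|_\infty w$. In the difference $a_\beta(w\xi,w\xi')-a_\beta(w,w\xi\xi')$ the boundary terms cancel, and the remaining integrand is $w^2\nabla\xi\cdot\nabla\xi'$. □

**Lemma 2** *Let $\omega$ be positive and of class $C^{1,1}$ on the closure of $\widehat\Omega$, with $\omega D^2\log\omega\le\kappa I$ a.e. for some function $\kappa\ge0$. Let $G\in L^2(\widehat\Omega)$ and $\phi\in H^1(\widehat\Omega)$ satisfy $|\phi|\le2$ and*

$$\int_{\widehat\Omega}\omega^2\nabla\phi\cdot\nabla v=\int_{\widehat\Omega}\omega Gv,\qquad\forall v\in H^1(\widehat\Omega). \tag{6}$$

*Then, with all norms taken in $L^2(\widehat\Omega)$,*

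$$\|h\omega D^2\phi\|+\big\|h\omega|\nabla\phi|^2\big\|+\|h\nabla\omega\cdot\nabla\phi\|\le C\big(\|hG\|+\|h\kappa\|+\gamma\big),\qquad\gamma=\big\|\omega|\nabla h|^2/h\big\|. \tag{7}$$

**Proof.** All integrals and norms are over $\widehat\Omega$. The function $\phi$ solves the homogeneous Neumann problem for

$$-\Delta\phi=G/\omega+2\nabla\log\omega\cdot\nabla\phi. \tag{8}$$

The right-hand side is in $L^2$ and $\widehat\Omega$ is convex, so $\phi\in H^2$ [10, Theorem 3.2.1.3].

(i) If $\mathbf A,\mathbf B$ are $H^1$ vector fields with zero normal component on the boundary, then

$$\int\sum_{i,j}\partial_iA_j\,\partial_jB_i=\int\operatorname{div}\mathbf A\,\operatorname{div}\mathbf B. \tag{9}$$

Indeed, by radial truncation we may assume that $\mathbf A$ is bounded. The $(n-2)$-dimensional skeleton of the polytope has zero capacity, so we may also assume that $\mathbf A$ vanishes near it. A partition of unity and reflection across a facet then reduce (9) to the same identity in $\mathbb R^n$.

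(ii) Take $\mathbf A=h^2\omega^2\nabla\phi$ and $\mathbf B=\nabla\phi$. Insert (8), and integrate by parts the term which contains $\nabla\log\omega\cdot\nabla\phi$. The expression $2h^2\omega D^2\phi(\nabla\omega,\nabla\phi)$ appears on both sides and cancels. We obtain

$$\int h^2\omega^2|D^2\phi|^2=\int h^2G^2+2\int h^2\omega^2D^2\log\omega(\nabla\phi,\nabla\phi)-2\int h\omega\,\nabla h\cdot(G\nabla\phi+\omega D^2\phi\,\nabla\phi).$$

Let $I_1,I_2$ be the first two norms in (7), and let $I_3=\|\omega|\nabla h||\nabla\phi|\|$. Then

$$I_1^2\le\|hG\|^2+2\|h\kappa\|I_2+2I_3(\|hG\|+I_1),\qquad I_3^2\le\gamma I_2. \tag{10}$$

(iii) Put $s_m=\min(|\nabla\phi|^2,m)$, so that $|\nabla s_m|\le2s_m^{1/2}|D^2\phi|$. The test function $h^2\phi s_m$ in (6) gives

$$\Big(\int h^2\omega^2|\nabla\phi|^2s_m\Big)^{1/2}\le2\|hG\|+4I_1+4I_3 .$$

Letting $m\to\infty$, we see that $I_2$ is finite and $I_2\le4\|hG\|+8I_1+16\gamma$. With (10) and Young's inequality, this bounds $I_1$ and $I_2$. The third norm in (7) is then bounded by (8). □

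## III. Construction of a Smooth Weight from the Finite Element Error

In this section $w\ge0$ has source $f_0$, and $\delta>0$ is any number with

$$E(w)+\|hf_0\|+\big\|w|\nabla h|^2/h\big\|\le\delta .$$

A Whitney covering gives finitely many points $y\in\overline\Omega$ and smooth functions $\chi_y\ge0$, supported in $B(y,h(y)/2)$, whose sum is $1$ on $\overline\Omega$. They satisfy $|D^k\chi_y|\le Ch(y)^{-k}$ for $k\le2$, and the balls $B_y=B(y,2h(y))$ overlap at most $C$ times.

A *patch* $U$ is a connected component of one of the sets $\Omega\cap B_y$. We put $h_U=h(y)$ and $\chi_U=\chi_y1_U$. The functions $\chi_U$ form a smooth partition of unity in $\Omega$. By (H1), $h$ is comparable to $h_U$ on $U$, and $U$ meets at most $C$ simplices and at most $C$ patches. If $\chi_U\not\equiv0$ on a simplex, then the interior of that simplex lies in $U$.

For a face $F$, the bubble function $b_F$ is the product of the nodal basis functions of its vertices.

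**Lemma 3** *There exist $W\in V_h\cap V_\beta$, affine functions $\ell_U$ and numbers $e_U>0$ such that*

$$\|w-W\|_\beta+\|(w-W)/h\|\le C\delta, \tag{11}$$

$$|W-\ell_U|+h_U|\nabla(W-\ell_U)|\le e_U\ \text{ on }U,\qquad\sum_Uh_U^{n-2}e_U^2\le C\delta^2. \tag{12}$$

*Let $e=\sum_Ue_U1_U$ and $e_0=\min_Ue_U$. The smooth function $\omega_0=\sum_U\chi_U(\ell_U-2e_U)$ satisfies in $\Omega$*

$$\omega_0\le W-e_0,\qquad|\omega_0-W|+h|\nabla(\omega_0-W)|+h^2|D^2\omega_0|\le Ce. \tag{13}$$

**Proof.** (i) Call a boundary face $F$ *hard* if $\beta\operatorname{diam}F>1$, and *soft* otherwise. For a soft face $F\subset T$, the trace inequality gives

$$\int_F\beta v^2\le C\big(\|v/h\|_T^2+\|\nabla v\|_T^2\big). \tag{14}$$

Let $w_h$ be the Galerkin approximation of $w$ and $v=w-w_h$. Let $v_T$ be the mean of $v$ over $T$, and $h_T=\operatorname{diam}T$. Define $\Pi v\in V_h$ to be zero at the vertices of the hard faces. At any other vertex, let it equal $v_T$ for one simplex $T$ containing that vertex.

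If $T,T'$ share a face, then $h_T^{n-2}|v_T-v_{T'}|^2\le C\|\nabla v\|^2_{T\cup T'}$. If $T$ has a hard face $F$, then $h_T^{n-2}v_T^2\le C(\|\nabla v\|_T^2+\int_F\beta v^2)$. The simplices around a vertex are connected through faces, because $\Omega$ is Lipschitz. Hence

$$\|(v-\Pi v)/h\|+\|\nabla(v-\Pi v)\|\le C\|v\|_\beta .$$

Since $\Pi v=0$ on the hard faces, (14) gives (11) for $W=w_h+\Pi v$.

(ii) Let $j_F$ be the modulus of the jump of $\nabla W$ across an interior face $F=T\cap T'$. We have $j_F\int_Fb_F=|a(W-w,b_F)+(f_0,b_F)_H|$, and therefore

$$h_T^nj_F^2\le C\big(\|\nabla(w-W)\|^2_{T\cup T'}+\|hf_0\|^2_{T\cup T'}\big).$$

Let $\ell_U$ coincide with $W$ on one simplex which meets $U$. Since $U$ is open and connected, any other such simplex is reached by crossing at most $C$ interior faces which meet $U$. The first inequality in (12) thus holds with $e_U=Ch_U\sum_{F\cap U\ne\emptyset}j_F$, and the second follows by summation. We increase the $e_U$ slightly to make them positive.

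(iii) On each simplex $W$ is affine and $\omega_0-W=\sum_U\chi_U(\ell_U-W-2e_U)$. This gives (13). □

**Lemma 4** *For every sufficiently small $\varepsilon>0$ there are functions $\omega,\kappa$ as in Lemma 2 such that:*

*(i) $\|h\kappa\|_{\widehat\Omega}+\|\omega|\nabla h|^2/h\|_{\widehat\Omega}\le C\delta$.*

*(ii) $\|(w-\omega)/h\|+\|\nabla(w-\omega)\|_{\Omega\cap\{\omega>\varepsilon\}}\le C\delta$, and $\nabla\omega$ is bounded independently of $\varepsilon$.*

*(iii) Each patch $U$ has an open convex subset $U'$, possibly empty, on which $\ell_U/2\le\omega\le2\ell_U$. Moreover $\sum_U\|\omega/h\|^2_{U\setminus U'}\le C\delta^2$.*

**Proof.** By (H2), $W=0$ on $\Gamma\cap\widehat\Omega$, so $\omega_0<-e_0/2$ near this set. Let $\Xi$ be smooth and nondecreasing, equal to $t$ for $t\ge-e_0/4$ and constant for $t\le-e_0/2$. Extend $\omega_1=\Xi(\omega_0)$ by that constant. The result is smooth in $\widehat\Omega$, with bounded derivatives. Define

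$$\omega=\varepsilon\,\Theta(\omega_1/\varepsilon),\qquad\Theta(t)=t\ \ (t\ge1),\qquad\Theta(t)=\exp(t-1)\ \ (t\le1).$$

Since $\log\Theta$ is concave, we can take $\kappa=\Theta'(\omega_1/\varepsilon)|D^2\omega_1|$. At the points of $\Omega$ where $\omega_0>-e_0/4$ we have $\kappa\le Ce/h^2$. On the rest of $\widehat\Omega$, both $\kappa$ and $\omega$ tend uniformly to zero with $\varepsilon$.

In $\Omega$ we have $|\omega-\omega_0^+|\le\varepsilon$, and $\omega=\omega_0$ where $\omega>\varepsilon$. Also $|w-W^+|\le|w-W|$ and $\|e/h\|\le C\delta$. Thus (11) and (13) give (ii) for $\varepsilon\le e_0$, and (i) follows for small $\varepsilon$.

For (iii), choose $\hat e_U=C\sup_Ue\ge e_U$ so that $|\omega-\ell_U^+|\le\hat e_U$ on $U$. These numbers also satisfy the second inequality in (12). Put $U'=U\cap\{\ell_U>2\hat e_U\}$. The comparison with $\ell_U$ holds on $U'$, and $\omega\le3\hat e_U$ on $U\setminus U'$.

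It remains to prove convexity. The set $U'$ is open in the convex set $O=B_y\cap\widehat\Omega\cap\{\ell_U>2\hat e_U\}$. A point of $O\cap\overline{U'}$ outside $U'$ would belong to $\Gamma\cap\widehat\Omega$. There $W=0$, so $\ell_U\le e_U$ by (12), which is impossible in $O$. Hence $U'$ is also closed in $O$, and it is either empty or equal to $O$. □

## IV. The Domination Principle

**Theorem 5** *Assume (H1) and (H2). Let $u,w\in V_\beta$ have sources $f,f_0\in H$, and suppose that $|u|\le w$ in $\Omega$. Then*

$$E(u)\le C\Big(E(w)+\|hf\|+\|hf_0\|+\big\|w|\nabla h|^2/h\big\|\Big), \tag{15}$$

*where $C$ depends only on $n$ and $\sigma$. The last term vanishes when $h$ is constant.*

**Proof.** By adding to $w$ an arbitrarily small multiple of the torsion function, we may assume that Lemma 1 applies. Let $\delta>0$ be the sum in parentheses in (15), and take $W,\omega$ from Section III. We divide the proof into five steps.

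(i) *The quotient.* Put $\eta=u/w\in\mathcal M$ and $\rho=|f|+|f_0|\not\equiv0$. There is a function $\vartheta$ with $|\vartheta|\le2$ and $\rho\vartheta=f-f_0\eta+\rho\eta$. By (5),

$$\int_\Omega w^2\nabla\eta\cdot\nabla\xi=\int_\Omega\rho w(\vartheta-\eta)\xi,\qquad\forall\xi\in\mathcal M. \tag{16}$$

(ii) *An auxiliary problem.* Extend $\rho$ and $\vartheta$ by zero. Let $\phi$ minimize $\int_{\widehat\Omega}\omega^2|\nabla\phi|^2+\rho\omega(\phi-\vartheta)^2$ over $H^1(\widehat\Omega)$. By truncation, $|\phi|\le2$. Equation (6) holds with $G=\rho(\vartheta-\phi)\in L^2$, first for bounded test functions and then by density. Lemmas 2 and 4 give

$$\|h\omega D^2\phi\|+\big\|h\omega|\nabla\phi|^2\big\|+\|h\nabla\omega\cdot\nabla\phi\|\le C\delta. \tag{17}$$

(iii) *Smoothing at the scale of the mesh.* We use the weighted Poincaré inequality of [7]. If $m$ is a positive log-concave weight on a convex open set of diameter $d$, then

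$$\int m|v-\bar v|^2\le(d/\pi)^2\int m|\nabla v|^2,$$

where $\bar v$ is the weighted mean. We apply it on $U'$ with $m=\ell_U^2$.

Let $\mathbf k$ be the weighted mean of $\nabla\phi$ on $U'$. Let $\zeta_U$ be the affine function with the same weighted mean as $\phi$, whose gradient is $\mathbf k$ if $h_U|\mathbf k|\le1$ and zero otherwise. In the second case Jensen's inequality gives

$$\int_{U'}\ell_U^2|\mathbf k|^2\le h_U^2\int_{U'}\ell_U^2|\nabla\phi|^4 .$$

If $U'$ is empty we put $\zeta_U=0$. In all cases $|\zeta_U|+h|\nabla\zeta_U|\le C$ on $U$, and two applications of the Poincaré inequality yield

$$\int_{U'}\omega^2\big(|\nabla(\phi-\zeta_U)|^2+h^{-2}|\phi-\zeta_U|^2\big)\le C\int_{U'}h^2\omega^2\big(|D^2\phi|^2+|\nabla\phi|^4\big).$$

On $U\setminus U'$, the integrand on the left is at most $C(h^2\omega^2|\nabla\phi|^4+\omega^2/h^2)$. By (17) and Lemma 4(iii),

$$\sum_U\int_U\omega^2\big(|\nabla(\phi-\zeta_U)|^2+h^{-2}|\phi-\zeta_U|^2\big)\le C\delta^2. \tag{18}$$

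Define $\zeta=\sum_U\chi_U\zeta_U$. Then $|\zeta|+h|\nabla\zeta|+h^2|D^2\zeta|\le C$. In particular $\zeta$ and $\nabla\zeta$ extend continuously to $\overline\Omega$. From (18) we get $\|\omega\nabla(\phi-\zeta)\|+\|\omega(\phi-\zeta)/h\|\le C\delta$. Lemma 4(ii) now gives

$$\|\omega\nabla\phi-w\nabla\zeta\|+\|w(\phi-\zeta)/h\|+\big\|hw|\nabla\zeta|^2\big\|\le C\delta. \tag{19}$$

For the last term we have also used (17) and $|\nabla\zeta|^2\le|\nabla\phi|^2+2|\nabla\zeta||\nabla(\phi-\zeta)|$.

(iv) *The product $w\zeta$ is close to $u$.* Put $\xi=\eta-\zeta\in\mathcal M$, so that $|\xi|\le C$, and let

$$Z^2=\int_\Omega w^2|\nabla\xi|^2+\rho w\xi^2 .$$

By (5), $\|u-w\zeta\|_\beta\le Z$. The test function $\eta\xi^2$ in (16) gives $\|w\xi\nabla\eta\|^2\le2Z\|w\xi\nabla\eta\|+3Z^2$, so $\|w\xi\nabla\eta\|\le3Z$. Since $\nabla\zeta=\nabla\eta-\nabla\xi$, we deduce from (19) that

$$\|\xi\omega\nabla\phi\|\le C(\delta+Z). \tag{20}$$

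By (H2), the extension of $w\xi$ by zero belongs to $H^1(\widehat\Omega)$. We take $v=w\xi/\omega$ in (6) and combine the result with (16). This gives

$$\begin{aligned}Z^2={}&\int_\Omega\rho w(\phi-\zeta)\xi+\int_\Omega(\omega\nabla\phi-w\nabla\zeta)\cdot w\nabla\xi\\&+\int_\Omega\xi\omega\nabla\phi\cdot\nabla(w-\omega)-\int_\Omega\xi(w-\omega)\nabla\omega\cdot\nabla\phi .\end{aligned}$$

By (19), the first two integrals are at most $C\delta^2$ and $C\delta Z$. By (17) and Lemma 4(ii), the fourth has modulus at most $C\delta^2$. By (20) and Lemma 4(ii), the part of the third over $\{\omega>\varepsilon\}$ is at most $C\delta(\delta+Z)$. Its remaining part is at most

$$C\|\nabla(w-\omega)\|\Big(\varepsilon\int_\Omega\omega|\nabla\phi|^2\Big)^{1/2}.$$

This tends to zero with $\varepsilon$, by (17) and the bound on $\nabla\omega$. We fix $\varepsilon$ so that it is at most $\delta^2$, and conclude that

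$$\|u-w\zeta\|_\beta\le Z\le C\delta. \tag{21}$$

(v) *The product $w\zeta$ is close to the finite element space.* Put $m_T=\sup_T|W|$ and $d_T=h_T^2\sup_T|D^2\zeta|\le C$. We have $d_T\le C\sum\sup_T|\zeta_U-\zeta_{\tilde U}|$, where the sum is over the pairs of patches for which $\chi_U,\chi_{\tilde U}\not\equiv0$ on $T$.

For every affine function $\ell$, compactness on the reference simplex gives $h_T^nm_T^2\sup_T\ell^2\le C\|W\ell\|_T^2$. We apply this to $\ell=\zeta_U-\zeta_{\tilde U}$, replace $W$ by $\omega$ using $\|(W-\omega)/h\|\le C\delta$, and use (18). We obtain

$$\sum_Th_T^{n-2}m_T^2d_T^2\le C\delta^2,\qquad\text{and hence}\qquad\|hwD^2\zeta\|\le C\delta. \tag{22}$$

By (19) and the Cauchy–Schwarz inequality,

$$\int_\Omega w^2|\nabla h|^2|\nabla\zeta|^2+\int_\Omega|f_0|wh^2|\nabla\zeta|^2\le C\delta^2 .$$

Therefore (5), applied to $h\partial_k\zeta\in\mathcal M$, gives $\|wh\partial_k\zeta\|_\beta\le C\delta$ for each $k$. Expanding the gradient and replacing $w$ by $W$ through (11), we find

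$$\int_\Omega h^2|\nabla W|^2|\nabla\zeta|^2+\int_\Gamma\beta h^2W^2|\nabla\zeta|^2\le C\delta^2. \tag{23}$$

Let $I_h$ be the nodal interpolation operator and $r=W\zeta-I_h(W\zeta)$. Note that $I_h(W\zeta)\in V_\beta$. On a simplex $T$ we have

$$h_T\sup_T|\nabla\zeta|\le h_T\inf_T|\nabla\zeta|+d_T,\qquad h_T|\nabla W|\le Cm_T .$$

Consequently, at each point of $T$,

$$|r|/h+|\nabla r|\le Ch_T\sup_T|D^2(W\zeta)|\le C\big(m_Td_T/h_T+h|\nabla W||\nabla\zeta|\big).$$

Thus $\|r/h\|+\|\nabla r\|\le C\delta$, and (14) controls the soft faces.

On a hard face $F\subset T$ with $\beta<\infty$, we have $|r|\le h_T\sup_F|W|\sup_T|\nabla\zeta|$. Hence

$$\int_F\beta r^2\le C\int_F\beta W^2\big(h^2|\nabla\zeta|^2+d_T^2\big).$$

Identity (5) for $b_F$ gives $\int_F\beta w^2b_F^2\le C(\|w/h\|_T^2+\|hf_0\|_T^2)$. Since $\int_FW^2\le C\int_FW^2b_F^2$, it follows that

$$\int_F\beta W^2\le C\Big(\int_F\beta(w-W)^2+\|(w-W)/h\|_T^2+\|hf_0\|_T^2+h_T^{n-2}m_T^2\Big).$$

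We multiply by $d_T^2\le C$ and sum. By (11), (22) and (23), we get $\|r\|_\beta\le C\delta$. Finally,

$$u-I_h(W\zeta)=(u-w\zeta)+(w-W)\zeta+r,$$

so (21) and (11) prove (15). □

**Corollary 6** *Assume (H1) with constant $h$, and (H2). Let $w$ be the torsion function and let $u$ have source $f\in L^\infty(\Omega)$. Denote their Galerkin approximations by $w_h,u_h$. Then $E(w)^2=\int_\Omega(w-w_h)\ge ch^2|\Omega|$, and:*

*(i) $\|u-u_h\|_\beta\le C\|f\|_\infty\|w-w_h\|_\beta$.*

*(ii) $\|u-u_h\|_{L^1(\Omega)}\le C\|f\|_\infty\int_\Omega(w-w_h)$.*

*(iii) If $\beta\equiv\infty$, the continuous and discrete Dirichlet eigenvalues satisfy*

$$0\le\frac1{\lambda_k}-\frac1{\lambda_{hk}}\le C\lambda_k^{n/2}\int_\Omega(w-w_h),\qquad1\le k\le\dim(V_h\cap V_\beta).$$

**Proof.** The bubble function $b_T$ of a simplex satisfies $\int b_T=a(w-w_h,b_T)$. This gives $h^2|T|\le C\|\nabla(w-w_h)\|_T^2$, and the lower bound follows. The maximum principle gives $|u|\le\|f\|_\infty w$, so (i) follows from Theorem 5.

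If $\tilde u$ has source $\operatorname{sign}(u-u_h)$, then $\|u-u_h\|_{L^1}=a_\beta(u-u_h,\tilde u-\tilde u_h)$. This proves (ii).

Let $f$ belong to the span of the first $k$ eigenfunctions. The Gaussian bound for the Dirichlet heat kernel at time $1/\lambda_k$ gives $\|f\|_\infty\le C\lambda_k^{n/4}\|f\|$. Hence

$$(f,u_h)_H=(f,u)_H-E(u)^2\ge\big(\lambda_k^{-1}-C\lambda_k^{n/2}E(w)^2\big)\|f\|^2,$$

and (iii) follows from the max–min principle. □

**Remark 1.** The convex hull condition in (H2) cannot simply be omitted. Take the symmetric L-shaped polygon, with the Dirichlet condition at the ends of its two arms and the Neumann condition elsewhere. The only singular function outside $H^2$ is $r^{2/3}\cos(2\theta/3)$, at the re-entrant corner [10]. It is odd with respect to the axis of symmetry, whereas the torsion function $w$ is even. Thus $E(w)=O(h)$. A radial cutoff of the singular function has a bounded source and an error of order $h^{2/3}$.

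**Remark 2.** Theorem 5 applies to the usual graded meshes. Let $n=2$, let $r$ be the distance to a point near which $w=O(r^\lambda)$, and take $h=t\big(r+(4t)^{1/\mu}\big)^{1-\mu}$ with $0<\mu<\lambda\le1$. Then $|\nabla h|\le1/4$ and $|\nabla h|^2/h\le tr^{-1-\mu}$. The last term in (15) therefore has the optimal order $O(t)$.

## V. The Discrete Optimal Control Problems when $h\to0$

From now on we assume:

**(H3)** $\Omega$ is a convex polyhedron, and (H1) holds with a constant $h\le1$. The portion $\Gamma_1$ is a union of boundary faces, with $\operatorname{meas}(\Gamma_1)\ge m_0>0$. Moreover $1\le\alpha<\infty$ and $g,z_d\in L^\infty(\Omega)$.

Constants may now depend on $\Omega,\sigma,m_0$ and $M$, and on nothing else. In particular $\|v\|_V\le C\|v\|_\alpha$. By subtracting $b$ and scaling, we take $b=0$ and $N\le1$. For $X=V$ and $X=V_0$, the previous sections apply with $\beta=0$ on $\Gamma_2$, and with $\beta=\alpha$ and $\beta=\infty$ respectively on $\Gamma_1$.

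For $L\in V'$, let $S_XL\in X$ solve $a_\alpha(S_XL,v)=L(v)$ for all $v\in X$. We denote the left-hand side of (4) by $\mathcal E(X,Y)$.

**Lemma 7** *Let $Y\subset X$ be two of the four spaces, and let $Z$ be either of them. Put $\mathcal S=S_X-S_Y$ and*

$$L_1=(g,\cdot)_H-(q_Z,\cdot)_Q,\qquad L_2=(u_Z-z_d,\cdot)_H .$$

*Then $\mathcal E(X,Y)\le C\Delta^2$, where $\Delta=\|\mathcal SL_1\|_\alpha+\|\mathcal SL_2\|_\alpha$. For $Z=X$, the two terms of $\Delta$ are the distances from $u_X$ and $p_X$ to $Y$.*

**Proof.** Let $Z'$ be the other space, and let $\tilde u,\tilde p$ be the states in $Z'$ for the control $q_Z$. By (1), $\|\tilde u-u_Z\|_\alpha+\|\tilde p-p_Z\|_\alpha\le C\Delta$. Hence $J_{Z'}'(q_Z)=p_Z-\tilde p$ has norm at most $C\Delta$ in $Q$. Strong convexity gives

$$\|q_Z-q_{Z'}\|_Q\le C\Delta,\qquad0\le J_{Z'}(q_Z)-J^*_{Z'}\le C\Delta^2,$$

and the bounds for the optimal states follow. Finally,

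$$J_{Z'}(q_Z)-J_Z^*=\pm a_\alpha(\mathcal SL_1,\mathcal SL_2)+\tfrac12\|\mathcal SL_1\|_H^2 .\qquad\square$$

**Lemma 8** *Let $X=V$ or $X=V_0$, and $w=w_X$.*

*(i) If $z\in X$ satisfies $a_\alpha(z,v)=\int_\Omega fv+\int_\Gamma sv$ for all $v\in X$, with $|f|\le1$ and $|s|\le w$, then $|z|\le Cw$.*

*(ii) We have $w\le C$ and $|u_X|+|p_X|\le Cw$.*

**Proof.** (i) For bounded $v\in X$, test the equation of $w$ with $v^2/(w+\varepsilon)$ and let $\varepsilon\to0$. We obtain

$$\int_\Omega v^2/w+\int_\Omega|\nabla v-v\nabla w/w|^2\le\|v\|_\alpha^2 .$$

By truncation this holds for all $v\in X$. In particular $\|v\nabla w/w\|\le2\|v\|_\alpha$.

For $k\ge1$ put $v=(z-kw)^+$ and $m(k)=\int_{\{z>kw\}}w^2$. Then

$$\|v\|_\alpha^2\le\int_\Gamma wv\le C\|wv\|_{W^{1,1}(\Omega)}\le Cm(k)^{1/2}\|v\|_\alpha .$$

Let $t=1/n$ and $k'>k$. The Hölder and Sobolev inequalities give

$$(k'-k)^{2+t}m(k')\le\int_\Omega(v^2/w)^tv^{2-t}\le C\|v\|_\alpha^{2+t}\le Cm(k)^{1+t/2}.$$

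Since $m(1)\le C$, Stampacchia's iteration [12] gives $m(k)=0$ for some $k\le C$. The same argument applies to $-z$.

(ii) Comparison with the control $q=0$ bounds $u_X$ and $p_X$ in the norm $\|\cdot\|_\alpha$. Put $y=1+w+|u_X|+|p_X|$. Kato's inequality, in which the terms on $\Gamma_1$ have a favorable sign, gives

$$a(y,v)\le C\int_\Omega yv+C\int_\Gamma yv$$

for all bounded $v\ge0$ in $V$. Moser's iteration yields $y\le C$. The maximum principle then gives $|p_X|\le Cw$. Since $q_X=p_X/M$, part (i) gives $|u_X|\le Cw$. □

**Lemma 9**

*(i) For each facet $\Phi$ of $\Omega$ there is $\psi_\Phi\in W^{1,\infty}(\Omega)\cap H^2(\Omega)$ with $\partial_\nu\psi_\Phi=1_\Phi$ on $\Gamma$.*

*(ii) Let $z\in V$ satisfy $a(z,v)=\int_\Omega fv+\int_\Gamma(\mathbf A\cdot\nu+s)v$ for all $v\in V$, where $f\in H$, $\mathbf A\in V^n$ and $s\in L^2(\Gamma)$. Then there is $z_h\in V_h$ such that*

$$h^{-1}\|z-z_h\|+\|\nabla(z-z_h)\|\le C\big(h\|f\|+h\|\nabla\mathbf A\|+h^{1/2}\|s\|_\Gamma\big).$$

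**Proof.** (i) A polyhedron is a cone near each of its points, so small radial cutoffs have zero normal derivative. After normalization they give partitions of unity with the same property. It is therefore enough to solve the problem locally.

We argue by induction on the codimension $k$ of the boundary stratum containing the point. For $k\le2$ an affine function suffices. For $k\ge3$ the cone has the form $K\times\mathbb R^{n-k}$. By induction and gluing, there is a solution $\psi_0$ on $K\cap\{1/2<|x|<2\}$. Let $\chi$ be a radial function supported in this annulus, with $\sum_j\chi(2^jx)=1$. Then $\sum_j2^{-j}(\chi\psi_0)(2^jx)$ is a Lipschitz solution on $K$. It belongs to $H^2$ near the vertex because $\sum_{j\ge0}2^{(2-k)j}<\infty$.

(ii) On each boundary face, let $\bar v$ be the mean of $v$ over the adjacent simplex. Then $\int_\Gamma s\bar v=(f_s,v)_H$ with $\|f_s\|\le Ch^{-1/2}\|s\|_\Gamma$, while

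$$\Big|\int_\Gamma s(v-\bar v)\Big|\le Ch^{1/2}\|s\|_\Gamma\|\nabla v\| .$$

Hence $z=z_1+z_2$, where $\|\nabla z_2\|\le Ch^{1/2}\|s\|_\Gamma$, $-\Delta z_1=f+f_s$ and $\partial_\nu z_1=\mathbf A\cdot\nu$.

On a bounded convex domain, an $L^2$ field with divergence and curl in $L^2$ and zero normal trace belongs to $H^1$ [14]. By (9), its gradient is bounded by its divergence and curl. Applied to $\nabla z_1-\mathbf A$, this gives $\|D^2z_1\|\le C(\|f+f_s\|+\|\nabla\mathbf A\|)$. The Scott–Zhang interpolant of $z$ [3] has the required property. □

**Theorem 10** *Under (H3), estimate (4) holds for $(X,Y)=(V,V_h)$ and for $(X,Y)=(V_0,V_{0h})$.*

**Proof.** We omit the index $X$, and regard $q=p/M$ as a function on $\Omega$. Corollary 6 and Lemma 8 give $h+E(q)\le CE(w)$. By (3) and Lemma 7, it remains to prove that $E(u)\le CE(w)$.

(i) Let $\psi=\sum_\Phi\psi_\Phi$, and define $z\in X$ by $a_\alpha(z,v)=\int_{\Gamma_1}qv$ for all $v\in X$. Since $\partial_\nu\psi=1$, the boundary terms in the equation of $u+q\psi-z$ cancel. This function has the source

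$$g+\psi(u-z_d)/M-2\nabla q\cdot\nabla\psi-q\Delta\psi,$$

whose norm in $H$ is at most $C$. By Lemma 8, $|u+q\psi-z|\le Cw$. Theorem 5 gives $E(u+q\psi-z)\le CE(w)$.

(ii) Let $\tilde q$ be the Galerkin approximation of $q$, and $\psi_h$ the Scott–Zhang interpolant of $\psi$. Then $\|\psi_h\|_{W^{1,\infty}}\le C$ and $\|\psi-\psi_h\|_\infty+\|\nabla(\psi-\psi_h)\|\le Ch$. Write

$$q\psi-I_h(\tilde q\psi_h)=q(\psi-\psi_h)+(q-\tilde q)\psi_h+\big(\tilde q\psi_h-I_h(\tilde q\psi_h)\big).$$

The last term has gradient at most $Ch|\nabla\tilde q|$, and modulus at most $Ch\sup_F|\tilde q|$ on each face $F$. Since $\|q\|_\infty+\|q\|_\alpha\le C$, we obtain $E(q\psi)\le C(h+E(q))\le CE(w)$.

(iii) It remains to bound $E(z)$. If $X=V_0$, then $z=0$. If $X=V$, then $\|\alpha z\|_\alpha\le\|q\|_\alpha\le C$, which is enough when $\alpha h\ge1$.

Suppose that $\alpha h<1$. The function $z$ is harmonic and $\partial_\nu z=1_{\Gamma_1}y$, where $y=q-\alpha z$. The maximum principle gives $|\alpha z|\le\|q\|_\infty$. Together with Lemma 8, this yields

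$$\|y\|_\infty+\|\nabla y\|\le C,\qquad|y|\le C_0\alpha w .$$

Take $W,\omega_0$ from Lemma 3, with $\delta=CE(w)$. On a boundary face $F$, the function $s=\partial_\nu W+\beta W$ is affine. Extend it to the adjacent simplex as an affine function which vanishes at the opposite vertex. Then

$$\int_Fs^2b_F=a_\alpha(W-w,sb_F)+\int_\Omega sb_F .$$

Using $\alpha h<1$ and summing over $F$, we get $h^{1/2}\|s\|_\Gamma\le CE(w)$. With (11)–(13), it follows that

$$h^{1/2}\|\partial_\nu\omega_0+\beta w\|_\Gamma+h\|D^2\omega_0\|\le CE(w). \tag{24}$$

For $t\ge0$ let $[y]_t=\max(-t,\min(y,t))$. This is a Lipschitz function of $(y,t)$, and $1_{\Gamma_1}y=[y]_{C_0\beta w}$ on $\Gamma$. If $\nu_\Phi$ is the constant normal of the facet $\Phi$, define

$$\mathbf A=\sum_\Phi[y]_{C_0|\nu_\Phi\cdot\nabla\omega_0|}\,\nabla\psi_\Phi .$$

By (24) and the bounds for $y$,

$$h\|\nabla\mathbf A\|+h^{1/2}\|1_{\Gamma_1}y-\mathbf A\cdot\nu\|_\Gamma\le CE(w).$$

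Lemma 9(ii) and (14) give $E(z)\le CE(w)$. □

## VI. The Optimal Control Problems when $\alpha\to+\infty$

**Theorem 11** *Under (H3), estimate (4) holds for $(X,Y)=(V,V_0)$.*

**Proof.** Put $w=w_V$ and $d=w-w_{V_0}$. By the maximum principle, $d=w\xi$ with $\xi\in\mathcal M$ and $0\le\xi\le1$. Let $v$ be $u_V$ or $p_V$. By Lemma 8, $v=w\eta$ with $\eta\in\mathcal M$ and $|\eta|\le C$. The function $v-w\eta\xi=\eta w_{V_0}$ belongs to $V_0$.

The source of $v$ is bounded by $C$, and its prescribed flux by $Cw$. Hence (5) gives

$$\begin{aligned}\|w\eta\xi\|_\alpha^2&=a_\alpha(v,w\eta\xi^2)+\int_\Omega w^2\eta^2|\nabla\xi|^2\\&\le C\Big(\int_\Omega w\xi^2+\int_\Gamma d^2+\int_\Omega w^2|\nabla\xi|^2\Big)\le C\|d\|_\alpha^2 .\end{aligned}$$

We conclude by (3) and Lemma 7. □

**Lemma 12** *Under (H3), $R_\alpha-R_{h\alpha}\le C\alpha h\,(R_{h\alpha}-R_h)$.*

**Proof.** Write $W=w_{V_h}$ and $s=\alpha1_{\Gamma_1}W$. The test function $1$ gives $\int_\Gamma s=|\Omega|$. Hence $\|s\|_\Gamma\ge c$, and there is $z\in V$ with $a(z,v)=\int_\Omega v-\int_\Gamma sv$ for all $v\in V$. We have

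$$a_\alpha(w_V-W,v)=a(z-W,v),\qquad\forall v\in V,$$

and both sides vanish for $v\in V_h$. Thus $W$ is a best approximation of $z$ in the gradient seminorm. Lemma 9(ii) gives

$$R_\alpha-R_{h\alpha}\le\|\nabla(z-W)\|^2\le Ch\|s\|_\Gamma^2\le C\alpha h\|W-w_{V_{0h}}\|_\alpha^2 .\qquad\square$$

**Theorem 13** *Under (H3), estimate (4) holds for $(X,Y)=(V_h,V_{0h})$.*

**Proof.** (i) Let $\alpha h\le1$. Each of the other three differences of rigidities is at most $R_\alpha-R_h$. By Lemma 12, this is at most $C(R_{h\alpha}-R_h)$. We go around the other three sides of the diagram and use Theorems 10 and 11.

(ii) Let $\alpha\ge\alpha_0=1/h$, and write $\mathcal S_\alpha=S_{V_h}-S_{V_{0h}}$. For $L\in V'$,

$$\|\mathcal S_\alpha L\|_\alpha=\sup_{0\ne v\in V_h}\frac{\Lambda(v)}{\|v\|_\alpha},\qquad\Lambda(v)=L(v)-a(S_{V_{0h}}L,v).$$

The functional $\Lambda$ does not depend on $\alpha$ and vanishes on $V_{0h}$. Setting to zero the nodal values of $v$ outside $\overline{\Gamma_1}$ leaves $\Lambda(v)$ unchanged, and gives $\|\nabla v\|^2\le Ch^{-1}\|v\|^2_{\Gamma_1}$. Therefore $\alpha^{1/2}\|\mathcal S_\alpha L\|_\alpha$ is comparable to the norm of $\Lambda$ with respect to $\|\cdot\|_{\Gamma_1}$, for all $\alpha\ge\alpha_0$. In particular,

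$$c\|\mathcal S_{\alpha_0}L\|_{\alpha_0}^2\le\alpha h\|\mathcal S_\alpha L\|_\alpha^2\le C\|\mathcal S_{\alpha_0}L\|_{\alpha_0}^2. \tag{25}$$

Take $Z=V_{0h}$ in Lemma 7, so that $L_1,L_2$ do not depend on $\alpha$. For the parameter $\alpha_0$, equations (1) and step (i) give

$$\|\mathcal S_{\alpha_0}L_1\|^2_{\alpha_0}+\|\mathcal S_{\alpha_0}L_2\|^2_{\alpha_0}\le C\,\mathcal E(V_h,V_{0h})\big|_{\alpha_0}\le C(R_{h\alpha_0}-R_h).$$

We apply (25) to $L_1$, to $L_2$ and to $L(v)=\int_\Omega v$. It follows that $\Delta^2\le C(R_{h\alpha}-R_h)$, and Lemma 7 completes the proof. □

**Remark 3.** Let $X=V$ or $X=V_0$, and take $g=1$ and $z_d=b+w_X$. Then $1\le N\le C$, $q_X=0$ and $u_X=b+w_X$. Consequently $\|u_X-u_Y\|_\alpha^2\ge R_X-R_Y$. Thus Theorems 10 and 11 are sharp, up to a constant, for every admissible $h$, $\alpha$ and $\Gamma_1$. On the fourth arrow, the same data with $X=V_h$ give the same lower bound, but we have not bounded $\|w_{V_h}\|_\infty$ uniformly.

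**Remark 4.** By Lemma 12, all four differences of rigidities are at most $(1+C\alpha h)(R_{h\alpha}-R_h)$. The last factor is computed from two discrete problems with source $1$. It bounds the squared error along every arrow, and between $(P_{h\alpha})$ and $(P)$, for all bounded data.

## Conclusions

We have proved that, under (H1) and (H2), pointwise domination between solutions passes to their linear finite element errors, with a constant independent of the geometry and of the boundary coefficient. On quasi-uniform meshes, the constant source is therefore the worst bounded source up to that constant. For convex polyhedra and bounded data, this reduces the error analysis of $(P_{h\alpha})$, $(P_\alpha)$, $(P_h)$ and $(P)$ to four torsional rigidities, for every $M>0$ and without the $H^r$ hypothesis of [16]. We have not treated elements of higher degree or variable conductivities.
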